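# A Short Proof of the Estimation Rates under Uniformly Dithered One-bit Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the error bounds of Chen, Wang, Ng and Wang for estimation from uniformly dithered 1-bit data. It covers sparse covariance matrix estimation, sparse linear regression and matrix completion, for sub-Gaussian and for heavy-tailed data. The estimators, tuning parameters and rates are the original ones. Each penalized estimator is analysed on a single ball of deterministic radius. For matrix completion, one Chernoff bound then replaces the noise estimate, restricted strong convexity, the peeling argument and the concentration inequality for suprema. For covariance estimation, one exponential moment gives both the tail bound and the moment bound. Four side conditions of the original theorems turn out to be unnecessary.

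## 1 Introduction

Data recorded with one bit per measurement are cheap to acquire and to transmit. If uniform noise is added before the sign is taken, such data still allow accurate estimation [10, 20]. Chen, Wang, Ng and Wang [1] quantified this in high dimensions. Their main result consists of the eight error rates announced in their introduction, a sub-Gaussian one and a heavy-tailed one for each of four estimators [1, Theorems 3, 6–10, 12, 13].

The known proofs are long. For matrix completion, they follow [12, 18]. The error is placed in a restricted set by a subspace decomposition, restricted strong convexity is proved on that set by concentration and peeling, and several cases are examined. For covariance estimation, they follow [6] and split a moment of the error according to which entries are badly estimated.

Our goal is to prove all eight rates without these steps and without using any lemma of [1]. The results are as follows.

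- In Section 2, we obtain the tail and moment bounds for the thresholded covariance estimator [1, Theorems 3, 6].
- In Section 3, we obtain the $\ell_2$ and $\ell_1$ rates for sparse regression with quantized covariates [1, Theorems 7, 8] and with full covariates [1, Theorems 9, 10]. The two conditions relating sparsity to sample size in [1, Theorem 10] are removed.
- In Section 4, we obtain the Frobenius and nuclear norm rates for matrix completion [1, Theorems 12, 13]. The conditions $r\gtrsim d^q$ and $n\lesssim d^2\log(2d)$ are removed.

The two complementary lower bounds [1, Theorems 11, 14] are separate statements and are not treated here.

The rest of Section 1 collects the classical tools and describes the quantizer. Section 5 reviews the techniques and their origins, and Section 6 concludes. Appendices A–C contain the complete proofs, and Appendix D compares them with earlier ones.

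### 1.1 Notations and Preliminaries

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm nu}$, $\|\cdot\|_{\max}$ for the operator, Frobenius, nuclear and entrywise maximum norms, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values. For $j=1,2$, let $\|U\|_{\psi_j}=\inf\{u>0:\mathbb E e^{|U/u|^j}\le2\}$. For a random vector, $\|X\|_{\psi_2}=\sup_{\|v\|_2=1}\|v^TX\|_{\psi_2}$. The symbols $\xi_1,\dots,\xi_n$ denote independent uniform signs, independent of everything else.

Throughout, $n$ is the sample size, $d\ge2$ is the dimension, $\delta\ge1$ is a confidence parameter, and
$$t=\delta\log d,\qquad \mu=\sqrt{t/n}.$$
We often use $2\le d\le e^t$. As in [1], we work in the range $n>2t$. All our failure probabilities are at most $2e^{-3t}=2d^{-3\delta}$, which is smaller than each of those in the eight theorems of [1].

The $C_i$ are positive tuning constants, fixed in order of appearance. Constants hidden in $\lesssim$, "sufficiently large" and "sufficiently small" depend only on the $C_i$ already fixed and on quantities declared to be constants.

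We fix $q\in[0,1)$ and set $0^0=0$. Sparsity and low rank enter only through
$$\min\{a,x\}\le a^qx^{1-q}\qquad(a\ge0,\ x>0).\tag{1.1}$$

We use the following textbook results.

**Proposition 1** ([24, Chapter 2], [25, Chapter 2]). *Let $\bar U$ be the mean of $n$ i.i.d. copies of $U$.*

*(a) (Hoeffding.) If $|U|\le K$, then $\mathbb Ee^{\theta(\bar U-\mathbb EU)}\le e^{\theta^2K^2/(2n)}$ for all real $\theta$.*

*(b) (Bernstein, with a union bound.) Consider at most $d^2$ such means. If each $U$ has $\mathbb EU^2\le v^2$ and $|U|\le K$, then with probability at least $1-e^{-3t}$ they all satisfy $|\bar U-\mathbb EU|\lesssim v\mu+K\mu^2$. If instead each $U$ has $\|U\|_{\psi_1}\le K$, the same holds with the bound $K\mu$.*

*(c) We have $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$. If $\|U\|_{\psi_2}\le\sigma$, then $\mathbb EU^{2j}\le j!\,\sigma^{2j}$ for integers $j\ge1$, and hence $\mathbb E\cosh(\theta U)\le e^{\theta^2\sigma^2}$.*

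**Proposition 2.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and increasing.*

*(a) (Symmetrization [23, Lemma 2.3.1].) For i.i.d. $Z_k$ and a class of integrable functions $f$,*
$$\mathbb E\Phi\Big(\sup_f\Big|\sum_k\big(f(Z_k)-\mathbb Ef(Z_k)\big)\Big|\Big)\le\mathbb E\Phi\Big(2\sup_f\Big|\sum_k\xi_kf(Z_k)\Big|\Big).$$

*(b) (Contraction [15, Theorem 4.12].) For bounded $T\subset\mathbb R^n$ and $L$-Lipschitz functions $\phi_k$ with $\phi_k(0)=0$,*
$$\mathbb E\Phi\Big(\sup_{x\in T}\Big|\sum_k\xi_k\phi_k(x_k)\Big|\Big)\le\mathbb E\Phi\Big(2L\sup_{x\in T}\Big|\sum_k\xi_kx_k\Big|\Big).$$

**Proposition 3.** *Let $A,B$ be real square matrices of the same size.*

*(a) (Mirsky [17].) $\|A+B\|_{\rm nu}\ge\sum_i|\sigma_i(A)-\sigma_i(B)|$.*

*(b) (Golden–Thompson [4, Section IX.3].) If $A,B$ are symmetric, then $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$.*

### 1.2 1-bit Quantization Scheme

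The scheme of [1] has parameters $0<\eta\le\gamma$ and acts on a scalar $U$ in three steps.

1. **Truncation.** Form $\widetilde U=\operatorname{sign}(U)\min\{|U|,\eta\}$.
2. **Dithering.** Add an independent $\Lambda$, uniform on $[-\gamma,\gamma]$.
3. **Quantization.** Keep $\dot U=\operatorname{sign}(\widetilde U+\Lambda)$.

Vectors are processed entrywise with independent dithers. For sub-Gaussian data, [1] omits the truncation. This almost surely produces the same bit as taking $\eta=\gamma$, so we treat both regimes together.

Since $\mathbb P(\dot U=1\mid U)=(\gamma+\widetilde U)/(2\gamma)$, averaging over the dither gives
$$\mathbb E_\Lambda[\gamma\dot U]=\widetilde U.\tag{1.2}$$
Thus all bias comes from truncation, and the next lemma bounds it.

**Lemma 1.** *Let $\tau(U)=\mathbb E[U^2\mathbb 1(|U|>\eta)]$. If $U,V$ are truncated at any two levels in $[\eta,\infty]$, then*
$$|\mathbb E(U-\widetilde U)|\le\tau(U)/\eta,\qquad|\mathbb E(UV-\widetilde U\widetilde V)|\le\tau(U)+\tau(V).$$
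*Moreover, $\tau(U)\le\mathbb EU^4/\eta^2$, and $\tau(U)\le2\sigma^2e^{-\eta^2/(2\sigma^2)}$ if $\|U\|_{\psi_2}\le\sigma$.*

### 1.3 Intuition

Restricted strong convexity compares an empirical loss with its expectation at all scales at once, which is why it is proved by peeling. However, we know in advance the error $\rho$ that we hope to obtain in the norm of the penalty. A convex objective that is larger on the sphere of radius $\rho$ than at its centre has all its minimizers inside that sphere. So one scale suffices.

## 2 Sparse Covariance Matrix Estimation

Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with mean zero and covariance $\Sigma^*=[\sigma^*_{ij}]$. Quantizing each $X_k$ twice with independent dithers gives $\dot X_{k1},\dot X_{k2}$. The estimator $\widehat\Sigma=[\widehat\sigma_{ij}]$ is defined by
$$\breve\Sigma=\frac{\gamma^2}{2n}\sum_{k=1}^n\big(\dot X_{k1}\dot X_{k2}^T+\dot X_{k2}\dot X_{k1}^T\big),\qquad\widehat\sigma_{ij}=\breve\sigma_{ij}\mathbb 1(|\breve\sigma_{ij}|\ge\zeta).$$
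Each regime has its own assumption, tuning and entrywise rate $\omega$.

**Sub-Gaussian data.** With $C_1\ge1$,
$$\|X_{k,i}\|_{\psi_2}\le\sigma,\qquad\eta=\gamma=C_1\sigma\sqrt{\log\tfrac n{2t}},\qquad\omega=\sigma^2\log n\sqrt{\tfrac{\delta\log d}n}.\tag{2.1}$$

**Heavy-tailed data.** With $C_3\ge C_2$,
$$\mathbb EX_{k,i}^4\le M,\qquad(\eta,\gamma)=(C_2,C_3)\,M^{1/4}\big(\tfrac nt\big)^{1/8},\qquad\omega=\sqrt M\big(\tfrac{\delta\log d}n\big)^{1/4}.\tag{2.2}$$

**Theorem 1.** *Assume (2.1) or (2.2), and $\max_j\sum_i|\sigma^*_{ij}|^q\le s$. Let $\zeta=C_4\omega$ with $C_4$ sufficiently large. Then*
$$\mathbb P\Big(\|\widehat\Sigma-\Sigma^*\|_{\rm op}\le\tfrac32s\zeta^{1-q}\Big)\ge1-d^{-3\delta},\qquad\Big(\mathbb E\|\widehat\Sigma-\Sigma^*\|_{\rm op}^\delta\Big)^{1/\delta}\le\tfrac32\big(s\zeta^{1-q}+\zeta d^{-2}\big).$$

**Remark 1.** In [1, Theorems 3, 6], the moment of the lower order $\delta/4$ is bounded by $O(s\zeta^{1-q})$. The proofs there take $s=\Omega(1)$ and $\zeta$ small in order to have $\zeta\lesssim s\zeta^{1-q}$. The same inequality absorbs our term $\zeta d^{-2}$, so Theorem 1 contains both results. Some such convention is needed: if $X_k=0$, every $s>0$ is admissible, while $\widehat\Sigma$ need not vanish.

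## 3 Sparse Linear Regression

One deterministic lemma serves this section and the next.

**Lemma 2.** *Let $\mathcal L$ be a convex function on a convex set $\mathcal S\subset\mathbb R^{d\times d}$ containing $\Theta^*$. Let $\lambda,\kappa>0$ and*
$$\rho>4\sum_i\min\{\sigma_i(\Theta^*),\lambda/\kappa\}.\tag{3.1}$$
*Suppose that, whenever $\Theta^*+\Delta\in\mathcal S$ and $\|\Delta\|_{\rm nu}\le\rho$,*
$$\mathcal L(\Theta^*+\Delta)-\mathcal L(\Theta^*)\ge\frac\kappa2\|\Delta\|_{\rm F}^2-\frac{\lambda\rho}2.\tag{3.2}$$
*Then every minimizer $\widehat\Theta$ of $\mathcal L+\lambda\|\cdot\|_{\rm nu}$ over $\mathcal S$ satisfies*
$$\|\widehat\Theta-\Theta^*\|_{\rm nu}\le\rho,\qquad\|\widehat\Theta-\Theta^*\|_{\rm F}^2\le3\lambda\rho/\kappa.$$

Now let $Y_k=X_k^T\Theta^*+\epsilon_k$ be i.i.d. observations, where $X_k$ has mean zero and is independent of $\epsilon_k$. With $\Sigma=\mathbb EX_kX_k^T$, this gives $\mathbb EY_kX_k=\Sigma\Theta^*$. We assume throughout this section that
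$$\sum_i|\theta^*_i|^q\le s,\qquad\lambda_{\min}(\Sigma)\ge2\kappa_0,$$
where $\kappa_0$, like $R$ and $s_0$ below, is a positive constant. The estimators have the form
$$\widehat\Theta\in\arg\min_{\Theta\in\mathbb R^d}\ \tfrac12\Theta^TQ\Theta-B^T\Theta+\lambda\|\Theta\|_1.$$

**Corollary 1.** *Let $Q\succeq0$, $\kappa>0$ and $\rho>4\sum_i\min\{|\theta^*_i|,\lambda/\kappa\}$. Suppose that*

*(i) $\|Q\Theta^*-B\|_{\max}\le\lambda/4$;*

*(ii) $\Delta^TQ\Delta\ge\kappa\|\Delta\|_2^2-\lambda\rho/2$ whenever $\|\Delta\|_1\le\rho$.*

*Then $\|\widehat\Theta-\Theta^*\|_1\le\rho$ and $\|\widehat\Theta-\Theta^*\|_2^2\le3\lambda\rho/\kappa$.*

By (1.1), the radius $\rho=5s(\lambda/\kappa)^{1-q}$ is admissible. When $\kappa$ is a constant, this radius or any smaller admissible one yields
$$\|\widehat\Theta-\Theta^*\|_2\lesssim\sqrt s\,\lambda^{1-q/2},\qquad\|\widehat\Theta-\Theta^*\|_1\lesssim s\lambda^{1-q}.\tag{3.3}$$

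### 3.1 Quantized Covariates

The following theorem contains [1, Theorems 7, 8].

**Theorem 2.** *Assume (2.1) or (2.2), with $Y_k$ satisfying the same tail condition and quantized with the same $\eta,\gamma$ as $X_{k,i}$. Suppose that $\|\Theta^*\|_2\le R$ and that each column of $\Sigma$ has at most $s_0$ nonzero entries. With $\widehat\Sigma$ from Theorem 1, take*
$$Q=\widehat\Sigma,\qquad B=\frac{\gamma^2}n\sum_k\dot Y_k\dot X_{k1},\qquad\lambda=C_5\omega.$$
*If $C_5$ is sufficiently large and $\omega$ is sufficiently small, then (3.3) holds with probability at least $1-2d^{-3\delta}$.*

### 3.2 1-bit Compressed Sensing

Here only the responses are quantized. The next two theorems contain [1, Theorems 9, 10]. In the first, the assumption on $Y_k$ follows from the one on $\epsilon_k$ in [1], since $\|Y_k\|_{\psi_2}\le R\|X_k\|_{\psi_2}+\|\epsilon_k\|_{\psi_2}$.

**Theorem 3** (Sub-Gaussian data). *Suppose that $\|X_k\|_{\psi_2},\|Y_k\|_{\psi_2}\le\sigma$ for a constant $\sigma$, and $\|\Theta^*\|_2\le R$. With $C_6,C_7$ sufficiently large, take $\eta=\gamma=C_6\sqrt{\log n}$ and*
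$$Q=\frac1n\sum_kX_kX_k^T,\qquad B=\frac\gamma n\sum_k\dot Y_kX_k,\qquad\lambda=C_7\sqrt{\frac{\delta\log d\,\log n}n}.$$
*If $s(\delta\log d/n)^{1-q/2}$ is sufficiently small, then (3.3) holds with probability at least $1-2d^{-3\delta}$.*

**Theorem 4** (Heavy-tailed data). *Suppose that $\mathbb EX_{k,i}^4,\mathbb EY_k^4\le M$ for a constant $M$, and $\|\Theta^*\|_1\le R$. Truncate $X_k$ at $\eta_X=C_8(n/t)^{1/4}$. Quantize $Y_k$ with $(\eta_Y,\gamma)=(C_9,C_{10})(n/t)^{1/6}$, where $C_{10}\ge C_9$. With $C_{11}$ sufficiently large, take*
$$Q=\frac1n\sum_k\widetilde X_k\widetilde X_k^T,\qquad B=\frac\gamma n\sum_k\dot Y_k\widetilde X_k,\qquad\lambda=C_{11}\Big(\frac{\delta\log d}n\Big)^{1/3}.$$
*Then (3.3) holds with probability at least $1-2d^{-3\delta}$.*

Theorem 3 and the next section use the following standard consequence of Proposition 2. In it, $(\|\cdot\|,\|\cdot\|_*)$ stands for $(\|\cdot\|_1,\|\cdot\|_{\max})$ on vectors or $(\|\cdot\|_{\rm nu},\|\cdot\|_{\rm op})$ on matrices.

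**Lemma 3.** *Let $(X_k,W_k)$ be i.i.d., and let $\phi(\cdot,w)$ be $L$-Lipschitz with $\phi(0,w)=0$ for each value $w$ of $W_k$. Suppose that, for some $\theta>0$,*
$$\mathbb E\exp\Big(\theta\Big\|\sum_k\xi_kX_k\Big\|_*\Big)\le2de^t.\tag{3.4}$$
*Then for each fixed $\rho>0$, with probability at least $1-e^{-3t}$,*
$$\sup_{\|\Delta\|\le\rho}\Big|\frac1n\sum_k\phi(\langle X_k,\Delta\rangle,W_k)-\mathbb E\phi(\langle X_1,\Delta\rangle,W_1)\Big|\le\frac{24L\rho t}{n\theta}.$$

## 4 Low-rank Matrix Completion

Let $Y_k=\langle X_k,\Theta^*\rangle+\epsilon_k$ be i.i.d. observations. Here $X_k$ is uniform on the $d^2$ matrices $e_ie_j^T$, and $\epsilon_k$ has mean zero and is independent of $X_k$. We assume
$$\sum_i\sigma_i(\Theta^*)^q\le r,\qquad\|\Theta^*\|_{\max}\le\alpha^*,$$
and consider
$$\widehat\Theta\in\arg\min_{\|\Theta\|_{\max}\le\alpha^*}\ \frac1{2n}\sum_k\big(\langle X_k,\Theta\rangle-\gamma\dot Y_k\big)^2+\lambda\|\Theta\|_{\rm nu}.\tag{4.1}$$
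Put $\nu=\delta d\log d/n$. In this section, $\omega$ is defined as follows.

**Sub-Gaussian noise.** With $m=\max\{\alpha^*,\sigma\}$ and $C_{12}\ge3$,
$$\|\epsilon_k\|_{\psi_2}\le\sigma,\qquad\eta=\gamma=C_{12}m\sqrt{\log\tfrac n{\delta d\log(2d)}},\qquad\omega=m\sqrt{\nu\log n}.\tag{4.2}$$

**Heavy-tailed noise.** With $m=\max\{\alpha^*,\sqrt M\}$ and $C_{14}\ge C_{13}$,
$$\mathbb E\epsilon_k^2\le M,\qquad(\eta,\gamma)=(C_{13},C_{14})\,m\nu^{-1/4},\qquad\omega=m\nu^{1/4}.\tag{4.3}$$

**Theorem 5.** *Assume (4.2) or (4.3), and $\nu\le1/6$. Let $\lambda=C_{15}\omega/d$ with $C_{15}$ sufficiently large. Then, with probability at least $1-d^{-3\delta}$,*
$$\frac{\|\widehat\Theta-\Theta^*\|_{\rm F}^2}{d^2}\lesssim rd^{-q}\omega^{2-q},\qquad\frac{\|\widehat\Theta-\Theta^*\|_{\rm nu}}d\lesssim rd^{-q}\omega^{1-q}.$$

The two values of $\omega$ give exactly the tuning and the rates of [1, Theorems 12, 13]. No lower bound on $r$ or upper bound on $n$ is required.

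## 5 An Overview of the Techniques

The proofs combine several existing ideas.

**Penalized estimators.** Localization by convexity is taken from van de Geer [21], who points out in [22, Remark 2.2] that it makes peeling unnecessary. The use of Mirsky's inequality to reduce matrix recovery to a scalar computation is taken from Oymak, Mohan, Fazel and Hassibi [19]. Lemma 2 joins the two and keeps the sum in (3.1) intact. This handles all $q$ at once. In Theorem 4 it also gives $\rho\le5R$, which plays the role of the explicit $\ell_1$ constraint in [7].

**Deviation bounds.** Davenport et al. [9] apply symmetrization and contraction to high moments over a nuclear norm ball and finish with Markov's inequality. Lemma 3 is the exponential form of this argument; see also [25, Chapter 9]. For matrices, we verify (3.4) by the method of Ahlswede and Winter [2]. In Theorem 3, we bound a quadratic form from below through a Lipschitz function, in the spirit of [14].

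**Thresholding.** The entrywise comparison on the good event is the standard one [5], [25, Section 6.5]. The saving is in the moment bound, which we read off from the same exponential moment that bounds the probability of the bad event.

## 6 Concluding Remarks

The eight rates of [1] follow from three short lemmas and classical inequalities. In Theorems 1, 2 and 5, the tail assumption is used only to bound the truncation bias, so one proof serves both regimes. We have kept the logarithmic factors of [1]. As there, the guarantees concern a fixed parameter and are not uniform over all parameters.

## Appendix A. Proofs: Sparse Covariance Matrix Estimation

**Proof of Lemma 1.** Truncation preserves signs, does not increase absolute values, and fixes $[-\eta,\eta]$. Hence
$$|U-\widetilde U|\le|U|\mathbb 1(|U|>\eta)\le U^2\mathbb 1(|U|>\eta)/\eta.$$
Likewise, with $N=\max\{|U|,|V|\}$,
$$|UV-\widetilde U\widetilde V|\le N^2\mathbb 1(N>\eta)\le U^2\mathbb 1(|U|>\eta)+V^2\mathbb 1(|V|>\eta).$$
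On $\{|U|>\eta\}$ we have $U^2\le U^4/\eta^2$ and, since $x\le e^{x/2}$,
$$U^2\le\sigma^2e^{U^2/(2\sigma^2)}\le\sigma^2e^{U^2/\sigma^2}e^{-\eta^2/(2\sigma^2)}.$$
Taking expectations proves all four claims. $\square$

**Proof of Theorem 1.** **I.** Each $\breve\sigma_{ij}$ is a mean of $n$ i.i.d. variables in $[-\gamma^2,\gamma^2]$. By (1.2), its expectation is $\mathbb E\widetilde X_{1,i}\widetilde X_{1,j}$. By Lemma 1, its bias is at most $b=4\sqrt2\,\sigma^2\mu$ under (2.1), and at most $b=2M/\eta^2$ under (2.2). In both cases $b+\gamma^2\mu\lesssim\omega$, so a large $C_4$ gives $\zeta\ge10\max\{b,\gamma^2\mu\}$.

Let $Z=2\|\breve\Sigma-\Sigma^*\|_{\max}/\zeta$. Bound $e^{12tZ}$ by a sum over the $d^2$ entries and both signs, and apply Proposition 1(a) with $\theta=\pm24t/\zeta$:
$$\mathbb Ee^{12tZ}\le2d^2\exp\Big(\frac{24tb}\zeta+\frac{288t\gamma^4\mu^2}{\zeta^2}\Big)\le e^{9t}.$$
Since $Z\le e^{Z-1}$, it follows that
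$$\mathbb E[Z^p\mathbb 1(Z>1)]\le\mathbb Ee^{12t(Z-1)}\le e^{-3t}\qquad(0\le p\le12t).\tag{A.1}$$

**II.** Suppose $Z\le1$. An entry set to zero has error $|\sigma^*_{ij}|\le3\zeta/2$, and a retained entry has error at most $\zeta/2\le|\sigma^*_{ij}|$. So every entry has error at most $\frac32\min\{|\sigma^*_{ij}|,\zeta\}$. If $Z>1$, every entry has error at most $\zeta+\zeta Z/2\le\frac32\zeta Z$.

The operator norm of a symmetric matrix is at most its largest absolute column sum. Therefore (1.1) gives
$$\|\widehat\Sigma-\Sigma^*\|_{\rm op}\le\tfrac32s\zeta^{1-q}+\tfrac32d\zeta Z\,\mathbb 1(Z>1).$$
The tail bound follows from (A.1) with $p=0$. The moment bound follows from Minkowski's inequality and (A.1) with $p=\delta$, because $e^{-3t/\delta}=d^{-3}$. $\square$

## Appendix B. Proofs: Sparse Linear Regression

**Proof of Lemma 2.** Let $\Delta=c(\widehat\Theta-\Theta^*)$, where $c\in(0,1]$ is the largest value for which $\|\Delta\|_{\rm nu}\le\rho$. By convexity, $\Theta^*+\Delta$ is feasible and its objective value is at most that of $\Theta^*$. So (3.2) gives
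$$\frac\kappa2\|\Delta\|_{\rm F}^2-\frac{\lambda\rho}2\le\lambda\big(\|\Theta^*\|_{\rm nu}-\|\Theta^*+\Delta\|_{\rm nu}\big).\tag{B.1}$$
Put $a_i=\sigma_i(\Theta^*)$ and $x_i=\sigma_i(\Delta)$. By Proposition 3(a), the right side is at most
$$\lambda\sum_i(a_i-|a_i-x_i|)=\lambda\sum_i(2\min\{a_i,x_i\}-x_i).$$
Divide by $\lambda$, rearrange, and use $2x-\kappa x^2/(2\lambda)\le2\lambda/\kappa$ and (3.1):
$$\|\Delta\|_{\rm nu}-\frac\rho2\le\sum_i\Big(2\min\{a_i,x_i\}-\frac{\kappa x_i^2}{2\lambda}\Big)\le2\sum_i\min\Big\{a_i,\frac\lambda\kappa\Big\}<\frac\rho2.$$
Thus $\|\Delta\|_{\rm nu}<\rho$, which forces $c=1$. By the triangle inequality, the right side of (B.1) is at most $\lambda\rho$, and the Frobenius bound follows. $\square$

**Proof of Corollary 1.** For $\|\Delta\|_1\le\rho$, the increment of the quadratic loss is
$$\tfrac12\Delta^TQ\Delta+(Q\Theta^*-B)^T\Delta\ge\tfrac\kappa2\|\Delta\|_2^2-\tfrac{\lambda\rho}4-\tfrac{\lambda\rho}4.$$
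Apply Lemma 2 on the set of diagonal matrices. $\square$

**Proof of Lemma 3.** Call the supremum $Z$. Apply Proposition 2(a), then Proposition 2(b) conditionally on the data. By duality of the norms,
$$\mathbb E\exp\Big(\frac{n\theta Z}{4L\rho}\Big)\le\mathbb E\exp\Big(\theta\Big\|\sum_k\xi_kX_k\Big\|_*\Big)\le2de^t\le e^{3t}.$$
By Markov's inequality, $n\theta Z/(4L\rho)>6t$ has probability at most $e^{-3t}$. $\square$

### B.1 Quantized Covariates

**Proof of Theorem 2.** Theorem 1, with $(0,s_0)$ in place of $(q,s)$, gives $\|Q-\Sigma\|_{\rm op}\le\frac32s_0\zeta$. Each entry of $B$ is a mean of i.i.d. variables in $[-\gamma^2,\gamma^2]$, and by (1.2) and Lemma 1 it estimates the corresponding entry of $\Sigma\Theta^*$ with bias at most $b$. So the calculation leading to (A.1) gives $\|B-\Sigma\Theta^*\|_{\max}\le\zeta/2$. Both bounds hold with probability at least $1-2e^{-3t}$.

For small $\omega$ we have $\frac32s_0\zeta\le\kappa_0$. Then $Q\succeq\kappa_0I$, which gives (ii) of Corollary 1 with $\kappa=\kappa_0$. For large $C_5$,
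$$\|Q\Theta^*-B\|_{\max}\le\tfrac32s_0R\zeta+\tfrac12\zeta\le\lambda/4,$$
which is (i). $\square$

### B.2 1-bit Compressed Sensing

In both proofs $Q\succeq0$, and we check (i) and (ii) of Corollary 1.

**Proof of Theorem 3.** *Condition (i).* The $j$-th entry of $Q\Theta^*-B$ is the mean of the variables $(X_k^T\Theta^*-\gamma\dot Y_k)X_{k,j}$. By Proposition 1(c), their $\psi_1$ norm is $\lesssim\sqrt{\log n}$. Their expectation is $\mathbb E[(Y_k-\widetilde Y_k)X_{k,j}]$, whose absolute value is at most $4\sigma^2/\sqrt n$ by Lemma 1 once $C_6\ge\sigma$. By Proposition 1(b), $\|Q\Theta^*-B\|_{\max}\lesssim\mu\sqrt{\log n}$ with probability at least $1-e^{-3t}$. This gives (i) for large $C_7$.

*Condition (ii).* Put $c=2\kappa_0^{3/2}/\sigma^2$, $\kappa=c^2/2$ and $\rho=5s(\lambda/\kappa)^{1-q}$. For $U=X_1^T\Delta$ with $\Delta\ne0$, Hölder's inequality and Proposition 1(c) give
$$\mathbb E|U|\ge(\mathbb EU^2)^{3/2}(\mathbb EU^4)^{-1/2}\ge c\|\Delta\|_2.$$
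Condition (3.4) holds with $\theta=\mu/\sigma$, because its left side is at most $2\sum_j(\mathbb E\cosh\theta X_{1,j})^n\le2de^t$. Apply Lemma 3 with $\phi(x,w)=|x|$. With probability at least $1-e^{-3t}$, all $\Delta$ with $\|\Delta\|_1\le\rho$ satisfy
$$c\|\Delta\|_2\le\frac1n\sum_k|X_k^T\Delta|+24\sigma\mu\rho\le\sqrt{\Delta^TQ\Delta}+24\sigma\mu\rho.$$
Squaring gives $\Delta^TQ\Delta\ge\kappa\|\Delta\|_2^2-(24\sigma\mu\rho)^2$. Since $\lambda\ge\mu$,
$$\frac{(24\sigma\mu\rho)^2}{\lambda\rho}\lesssim s\mu^2\lambda^{-q}\le s\mu^{2-q}.$$
The last quantity is sufficiently small by hypothesis, so (ii) holds. $\square$

**Proof of Theorem 4.** The summands in each entry of $Q$ have second moment at most $M$ and are bounded by $\eta_X^2$. For $B$, the corresponding bounds are $\gamma^2\sqrt M$ and $\gamma\eta_X$. Recall that $\eta_X$ is of order $\mu^{-1/2}$, while $\eta_Y$ and $\gamma$ are of order $\mu^{-1/3}$. By Proposition 1(b), (1.2) and Lemma 1, with probability at least $1-2e^{-3t}$,
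$$\|Q-\Sigma\|_{\max}\lesssim\mu+\eta_X^2\mu^2+\eta_X^{-2}\lesssim\mu,$$
$$\|B-\Sigma\Theta^*\|_{\max}\lesssim\gamma\mu+\gamma\eta_X\mu^2+\min\{\eta_X,\eta_Y\}^{-2}\lesssim\mu^{2/3}.$$
Since $\|\Theta^*\|_1\le R$ and $\lambda=C_{11}\mu^{2/3}$, condition (i) holds for large $C_{11}$.

Take $\kappa=\kappa_0$ and $\rho=5\min\{R,s(\lambda/\kappa)^{1-q}\}$. This radius is admissible by (1.1) and $\|\Theta^*\|_1\le R$. For $\|\Delta\|_1\le\rho$ and large $C_{11}$,
$$|\Delta^T(Q-\Sigma)\Delta|\le\|Q-\Sigma\|_{\max}\,\rho^2\le5R\|Q-\Sigma\|_{\max}\,\rho\le\lambda\rho/2,$$
which gives (ii). $\square$

## Appendix C. Proofs: Low-rank Matrix Completion

**Proof of Theorem 5.** Let $\mathcal L$ be the quadratic loss in (4.1). We apply Lemma 2 with $\kappa=d^{-2}$ and $\rho=5r(\lambda d^2)^{1-q}$, which satisfies (3.1) by (1.1). Since $\lambda d^2=C_{15}d\omega$, the conclusion of that lemma is the claim. It remains to verify (3.2).

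Put $W_k=\langle X_k,\Theta^*\rangle-\gamma\dot Y_k$. Let $\phi(x,w)=x^2/2+xw$ for $|x|\le2\alpha^*$, extended continuously to be constant in $x$ on either side of this interval. As $|W_k|\le\alpha^*+\gamma$, the function $\phi(\cdot,W_k)$ is $L$-Lipschitz with $L=3\alpha^*+\gamma$. If $\Theta^*+\Delta$ is feasible, then $\|\Delta\|_{\max}\le2\alpha^*$, so
$$\mathcal L(\Theta^*+\Delta)-\mathcal L(\Theta^*)=\frac1n\sum_k\phi(\langle X_k,\Delta\rangle,W_k).\tag{C.1}$$

**I. The expectation.** Let $\beta_{ij}=\mathbb E[W_1\mid X_1=e_ie_j^T]$ and $b=\|\beta\|_{\max}$. By (1.2), $\beta_{ij}=\mathbb E(U-\widetilde U)$ with $U=\Theta^*_{ij}+\epsilon_1$. Lemma 1 shows that $b\lesssim\omega$:

- Under (4.2), we have $\|U\|_{\psi_2}\le3m$ and $\gamma^2\ge9m^2\log\frac1{2\nu}\ge9m^2$. Hence $b\le18m^2\gamma^{-1}e^{-\gamma^2/(18m^2)}\le6m\sqrt{2\nu}$.
- Under (4.3), we have $\tau(U)\le\mathbb EU^2\le2m^2$. Hence $b\le2m^2/\eta\lesssim m\nu^{1/4}$.

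For $\|\Delta\|_{\rm nu}\le\rho$, we have $|\langle\beta,\Delta\rangle|\le\|\beta\|_{\rm F}\|\Delta\|_{\rm F}\le db\rho$. So the expectation of (C.1) is
$$\frac{\|\Delta\|_{\rm F}^2}{2d^2}+\frac{\langle\beta,\Delta\rangle}{d^2}\ge\frac\kappa2\|\Delta\|_{\rm F}^2-\frac{b\rho}d.$$

**II. The deviation.** Let $\theta=\sqrt\nu\le1$ and
$$H_k=\xi_k\begin{pmatrix}0&X_k\\X_k^T&0\end{pmatrix}.$$
The largest eigenvalue of $\sum_kH_k$ is $\|\sum_k\xi_kX_k\|_{\rm op}$. Odd powers of $H_k$ have mean zero, and $H_k^2$ is a projection with mean $I_{2d}/d$. Hence
$$\mathbb Ee^{\theta H_k}=\Big(1+\frac{\cosh\theta-1}d\Big)I_{2d}.$$
Remove the summands one at a time, using Proposition 3(b) and independence. Since $\cosh\theta-1\le\theta^2$,
$$\mathbb Ee^{\theta\|\sum_k\xi_kX_k\|_{\rm op}}\le\mathbb E\operatorname{Tr}e^{\theta\sum_kH_k}\le2d\Big(1+\frac{\theta^2}d\Big)^n\le2de^t.$$
This is (3.4). By Lemma 3, with probability at least $1-e^{-3t}$, the right side of (C.1) is within $24L\rho\sqrt\nu/d$ of its expectation for all $\|\Delta\|_{\rm nu}\le\rho$.

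On this event, (3.2) holds as soon as $\lambda d\ge2b+48L\sqrt\nu$. In both regimes $b+L\sqrt\nu\lesssim\omega$, so a large $C_{15}$ suffices. $\square$

## Appendix D. Comparisons with Related Work

### D.1 Covariance Estimation and Compressed Sensing

In [1], each operator norm bound rests on two entrywise theorems and a four-term decomposition of a moment. The argument is carried out once per regime. Here (A.1) replaces the decomposition in both regimes.

For compressed sensing, [1] imports two restricted eigenvalue bounds from [11] and distinguishes cases according to the size of their remainder terms. Appendix B.2 proves what it needs directly and has no cases. The follow-up paper [7] removes the sparsity assumption on $\Sigma$ in Theorem 2, but for a different, $\ell_1$-constrained program.

### D.2 Matrix Completion

The proof in [1] adapts that of Klopp [12], which itself simplified [18]. The table shows what replaces each step. Both routes use symmetrization and contraction once.

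| Proof in [1] | Present proof |
|---|---|
| Singular subspaces, decomposability and a restricted set | The scalar computation in Lemma 2 |
| Separate noise and curvature bounds, with three uses of matrix Bernstein | One exponential moment |
| Bounded differences inequality for a supremum | Markov's inequality |
| Peeling over infinitely many shells | One ball |
| Three cases for the error | No cases |

The side conditions in [1] are used to absorb a term of order $\sqrt{\log d/n}$ left by peeling. That term does not arise here. For unquantized data, Liu and Weng [16] reduce it by a finer peeling argument. They also remove a factor $\log d$, which we do not attempt. Concentration and peeling remain in use in recent work such as [26].

The closest works in method are [21, 22] and the theory of Lipschitz losses in [3, 8]. The papers [21, 22] concern the $\ell_1$ penalty and use concentration inequalities for suprema. The paper [3] covers matrix completion but uses peeling. The paper [8] replaces peeling by convexity, but its theorem on penalized risk minimizers assumes a sub-Gaussian design, which entry sampling does not satisfy with a dimension-free constant. It also requires a separate analysis of the subdifferential of the penalty.

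Finally, the short argument of [13] applies to a different estimator, in which the empirical quadratic form is replaced by its expectation. It does not cover (4.1).
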